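# Sparse Spectra and the Dimension of the Probability Measures a Kernel Can Distinguish

Claude

*Autonomous unpublished manuscript*

**Abstract**

A bounded continuous convolution kernel on $\mathbb R^d$ embeds all probability measures injectively into its reproducing kernel Hilbert space exactly when its Fourier spectrum is the whole space. A smaller spectrum may still suffice for measures carried by sets of low dimension. We determine, at the level of growth exponents, how small it can be.

Suppose the spectrum is not all of $\mathbb R^d$ and meets $R^{\alpha+o(1)}$ unit cubes within distance $R$ of the origin. We show that two distinct probability measures of Hausdorff and packing dimension at most $\alpha$, with moments of all orders, then have the same embedding. This bound is sharp: for each $\alpha\in(0,d]$, an explicit kernel with a discrete spectrum of that size separates every probability measure of Hausdorff dimension less than $\alpha$ from all other probability measures. Random spectra behave differently. If $\lceil 2^{\alpha k}\rceil$ frequencies are drawn independently and uniformly from the $k$th dyadic shell for every $k$, then almost surely the critical Hausdorff dimension, among measures with a finite logarithmic moment of order $p$, is $\alpha\min(1,2p)$. Without a tail assumption it is zero.

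## 1 Introduction

Many statistical procedures compare two probability measures by comparing their mean elements in a reproducing kernel Hilbert space (RKHS). The distance between these elements is the *maximum mean discrepancy* (MMD). A kernel is called *characteristic* to a set $\mathfrak D$ of probability measures if the MMD between distinct members of $\mathfrak D$ is never zero. A homogeneity test based on the MMD needs this property in order to be consistent on $\mathfrak D$.

Sriperumbudur *et al.* [19] proved that a convolution kernel on $\mathbb R^d$ is characteristic to all probability measures if and only if its spectrum is $\mathbb R^d$. They also asked how much of the spectrum can be given up when $\mathfrak D$ is made smaller [19, §3, question 3]. They showed that periodic kernels fail on certain discrete measures, that a spectrum with non-empty interior suffices for a class of compactly supported densities, and that any gap in the spectrum causes failure on densities with unbounded support [19, Proposition 18, Theorems 19 and 21]. Between discrete measures and densities lie the measures carried by curves, surfaces and fractal sets, which are common models for high-dimensional data. These are the subject of the present paper.

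Later work treated all compactly supported measures [20] and extended the theory to groups [5], Schwartz distributions [18], a fixed target measure [2] and unbounded kernels [3]. Sparse spectra appear in the method of random Fourier features [13]. Finitely many random frequencies determine sparse vectors [15], well-separated finite sums of point masses [12] and certain parametric models [6], but these results concern classes with finitely many parameters. In harmonic analysis, the dimension of a measure has been bounded from below under geometric [14] and arithmetic [1] restrictions on its Fourier transform, and measures of small dimension have been recovered from a noisy copy of all their Fourier coefficients [9]. Olevskii and Ulanovskii [10] constructed discrete uniqueness sets of positive density for classes of functions with periodic spectral gaps, and showed that random gaps destroy uniqueness. To our knowledge, the relation between the growth of the spectrum and the dimension of the measures it distinguishes has not been determined.

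In §3, we define the growth exponents of a spectrum and the critical dimensions of a kernel. In §4.1, we prove that the lower growth exponent bounds the critical Hausdorff dimension, and that the upper one bounds the critical packing dimension. In §4.2, we construct kernels that attain both bounds at once. In §5, we compute the critical Hausdorff dimension for frequencies drawn at random from dyadic shells, and find a phase transition in the tails of the measures. §6 lists some remaining questions. Technical lemmas are collected in Appendix A.

## 2 Notation

We write $|x|$ for the maximum norm on $\mathbb R^d$, and $\|x\|$ for the corresponding distance to $0$ in $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. Cubes have sides parallel to the axes. We put $e(t)=\exp(2\pi\sqrt{-1}\,t)$ and $\hat\mu(\omega)=\int e(-\omega\cdot x)\,d\mu(x)$. The variation of a measure $\mu$ is $|\mu|$, and its total variation norm is $\|\mu\|$. Positive constants $c,C$ may change from line to line, and never depend on the scale index $k$.

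Hausdorff and packing dimension are denoted by $\dim_{\rm H}$ and $\dim_{\rm P}$. We use the following facts from [4, Chapters 2 and 3]. Both dimensions are countably stable. They are bounded by the lower and upper box dimension respectively. A set with $\dim_{\rm P}E<s$ is a countable union of sets of upper box dimension less than $s$. For a probability measure $P$, we set $\dim_{\rm H}P=\inf\{\dim_{\rm H}E:E\text{ Borel},\ P(E)=1\}$, and similarly for $\dim_{\rm P}P$.

For $p\ge0$, $\mathfrak S_p$ is the set of Borel probability measures on $\mathbb R^d$ with $\int\log^p(2+|x|)\,dP(x)<\infty$. Thus $\mathfrak S_0$ contains all of them.

For $k\ge1$, $F_k$ is the Fejér kernel on $\mathbb T^d$, with $\hat F_k(n)=\prod_{i=1}^d(1-2^{-k}|n_i|)_+$. We put $\Phi_k=F_k*F_{k+1}*\cdots$. Both are even probability densities whose Fourier coefficients vanish for $|n|\ge2^k$. The usual pointwise bounds on the Fejér kernel, with the subadditivity of first moments under convolution, give

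$$\int\|y\|F_k(y)\,dy+\int\|y\|\Phi_k(y)\,dy\le Ck2^{-k},\qquad \int_{\|y\|\le2^{-k}}F_k(y)\,dy\ge c.\tag{1}$$

## 3 Maximum Mean Discrepancy and Dimension

Throughout, a *kernel* is a bounded continuous positive definite function $\psi:\mathbb R^d\to\mathbb R$, used in the form $\psi(x-y)$. By Bochner's theorem, $\psi=\hat\Lambda$ for a finite symmetric nonnegative measure $\Lambda$. We call $\Omega=\operatorname{supp}(\Lambda)$ the *spectrum* of $\psi$. The MMD satisfies $\gamma^2(P,Q)=\int|\hat P-\hat Q|^2\,d\Lambda$ [20, Corollary 4]. By continuity,

$$\gamma(P,Q)=0\iff \hat P=\hat Q\text{ on }\Omega.\tag{2}$$

**Definition 1** (Growth exponents). *For $\Omega\subset\mathbb R^d$, let $N_\Omega(R)$ be the number of cubes $n+[0,1)^d$, $n\in\mathbb Z^d$, that meet $\Omega\cap[-R,R]^d$. Define*

$$g_-(\Omega)=\liminf_{R\to\infty}\frac{\log(1+N_\Omega(R))}{\log R},\qquad g_+(\Omega)=\limsup_{R\to\infty}\frac{\log(1+N_\Omega(R))}{\log R}.$$

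Both exponents lie in $[0,d]$, and both can be computed along $R=2^k$.

**Definition 2** (Critical dimensions). *$D_{\rm H}(\psi,p)$ is the supremum of all $s\in[0,d]$ such that $\psi$ is characteristic to $\{P\in\mathfrak S_p:\dim_{\rm H}P<s\}$. The number $D_{\rm P}(\psi,p)$ is defined in the same way with $\dim_{\rm P}$.*

These numbers are nondecreasing in $p$. A large spectrum does not by itself make them positive.

**Example 3** (Periodic kernel). If $\Omega=\mathbb Z^d$, then $g_-(\Omega)=d$. However, $\gamma(\delta_0,\delta_n)=0$ for $n\in\mathbb Z^d$, so both critical dimensions are zero.

We are therefore interested in the following questions.

1. How fast must the spectrum grow for a critical dimension to be at least $s$?
2. Is there a kernel for which that rate of growth is enough?
3. Is it enough to choose the frequencies at random?

## 4 Critical Dimensions & Main Theorems

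### 4.1 A lower bound on the growth of the spectrum

We start on the torus. Carathéodory's theorem replaces a measure by one with few atoms while preserving its low-frequency coefficients on a given set. Smoothing then removes all high frequencies. We alternate these two operations, and each earlier scale costs only one extra constraint.

**Proposition 4.** *Let $\Gamma\subset\mathbb Z^d\setminus\{0\}$. There is a probability measure $\nu$ on $\mathbb T^d$ with $\hat\nu=0$ on $\Gamma$, carried by a Borel set $E$ with $\dim_{\rm H}E\le g_-(\Gamma)$ and $\dim_{\rm P}E\le g_+(\Gamma)$.*

*Proof.* We construct probability measures $\nu_k$ with $\hat\nu_k=0$ on $\Gamma$, finite sets $X_k$, and functions $f_k=\operatorname{dist}(\cdot,X_k)$. Let $\nu_0$ be Lebesgue measure.

At step $k\ge1$, consider $f_1,\dots,f_{k-1}$ together with the real and imaginary parts of $e(n\cdot x)$ for $n\in\Gamma$, $|n|\le2^k$. The vector of their $\nu_{k-1}$-integrals lies in the convex hull of their joint range, which is compact. By Carathéodory's theorem, there is a probability measure $\rho_k$ with the same integrals whose support $X_k$ satisfies

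$$\#X_k\le2N_\Gamma(2^k)+k.$$

Put $\nu_k=\rho_k*F_k$. For $n\in\Gamma$, we have $\hat\rho_k(n)=0$ if $|n|\le2^k$, and $\hat F_k(n)=0$ otherwise. So $\hat\nu_k=0$ on $\Gamma$.

Fix $k$. We have $\int f_k\,d\rho_k=0$. For $j>k$, passing from $\nu_{j-1}$ to $\rho_j$ preserves the integral of $f_k$. For $j\ge k$, passing from $\rho_j$ to $\nu_j$ increases it by at most $Cj2^{-j}$, by Eq. (1) and because $f_k$ is 1-Lipschitz. Hence any weak limit point $\nu$ of $(\nu_j)$ satisfies $\hat\nu=0$ on $\Gamma$ and $\int f_k\,d\nu\le Ck2^{-k}$ for all $k$.

Markov's inequality gives $\nu(f_k>k^32^{-k})\le Ck^{-2}$. By the Borel–Cantelli lemma, $\nu$ is carried by $E=\bigcup_lE_l$, where $E_l=\bigcap_{k\ge l}\{f_k\le k^32^{-k}\}$. For $k\ge l$, the set $E_l$ is covered by $Ck^{3d}(N_\Gamma(2^k)+k)$ cubes of side $2^{-k}$. Its lower and upper box dimensions are therefore at most $g_-(\Gamma)$ and $g_+(\Gamma)$ respectively. □

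To pass to $\mathbb R^d$, we perturb a measure by a sinusoidal factor, as in [19, Example 23].

**Theorem 5** (Lower bound). *Let $\psi$ be a kernel with spectrum $\Omega\ne\mathbb R^d$. There are probability measures $P\ne Q$ with moments of all orders, and a Borel set $E$ with $P(E)=Q(E)=1$, such that*

$$\gamma(P,Q)=0,\qquad \dim_{\rm H}E\le g_-(\Omega),\qquad\dim_{\rm P}E\le g_+(\Omega).$$

*Consequently, every kernel satisfies $D_{\rm H}(\psi,p)\le g_-(\Omega)$ and $D_{\rm P}(\psi,p)\le g_+(\Omega)$ for all $p\ge0$.*

*Proof.* The set $\Omega_0=\Omega\cup\{0\}$ is closed, symmetric and different from $\mathbb R^d$. Choose $\omega_0$ and $0<\delta<1$ with $\operatorname{dist}(\pm\omega_0,\Omega_0)>\delta$. Let $\Gamma$ consist of the nonzero $n\in\mathbb Z^d$ at distance at most $\delta$ from $(\Omega_0+\omega_0)\cup(\Omega_0-\omega_0)$. Then $N_\Gamma(R)\le C(1+N_\Omega(R+C))$, so $g_\pm(\Gamma)\le g_\pm(\Omega)$. Take $\nu$ and $E$ from Proposition 4 and extend both periodically to $\mathbb R^d$. This does not change the dimensions of $E$.

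Let $w\ge0$ be a Schwartz function with $\hat w(0)=1$ and $\operatorname{supp}(\hat w)\subset[-\delta,\delta]^d$. The measure $\sigma=w\nu$ has moments of all orders, and Poisson summation gives

$$\hat\sigma(\xi)=\sum_{n\in\mathbb Z^d}\hat\nu(n)\,\hat w(\xi-n).$$

In particular, $\hat\sigma(0)=1$. Now let $\xi=\omega\pm\omega_0$ with $\omega\in\Omega_0$. The term $n=0$ vanishes because $|\xi|>\delta$. In every other term, either $n\in\Gamma$ or $|\xi-n|>\delta$. Thus $\hat\sigma(\omega\pm\omega_0)=0$.

Let $h(x)$ be $\cos(2\pi\omega_0\cdot x)$ or $\sin(2\pi\omega_0\cdot x)$, chosen so that $h\sigma\ne0$. This is possible because the two functions have no common zero. The Fourier transform of $h\sigma$ vanishes on $\Omega_0$. Therefore $P=(1+h)\sigma$ and $Q=(1-h)\sigma$ are distinct probability measures carried by $E$, and $\gamma(P,Q)=0$ by Eq. (2).

The last assertion follows, since it is trivial when $\Omega=\mathbb R^d$. □

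**Remark 6.** The measures in Theorem 5 cannot in general have compact support. The sinc kernel has $g_+(\Omega)=0$, yet it is characteristic to all compactly supported probability measures, because their Fourier transforms are analytic (see [19, Theorem 19] and [20]).

### 4.2 Kernels that attain the bound

Fix $0\le\alpha\le\beta\le d$ with $\beta>0$. Let $K^*=\{2^{6^j}:j\ge0\}$. Put $s_k=\beta$ for $k\in K^*$ and $s_k=\alpha$ for all other $k\ge1$, and let $t_k=\lfloor s_kk/d-\sqrt k\rfloor$. For integers $r,l\ge1$ with $r+l=t_k$, define the block

$$B(k,r,l)=\{2^{k-r}v+z:\ v,z\in\mathbb Z^d,\ 0<|v|<2^r,\ |z|<2^l\}.\tag{3}$$

Let $\Gamma$ be the union of all these blocks.

The frequencies $2^{k-r}v$ observe a measure after it has been folded modulo $2^{r-k}$, a device familiar from sparse Fourier algorithms [7]. The difficulty is that the positive and negative parts of $P-Q$ may cancel when folded. The frequencies $z$ allow us to multiply first by a coarse approximation to the sign of $P-Q$. The cancellation that remains is an increment of a bounded monotone sequence, and so it can be summed over scales.

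**Proposition 7.** *Let $\mu$ be a complex measure on $\mathbb T^d$ such that $\hat\mu$ vanishes at all but finitely many points of $\Gamma$. Then $|\mu|(E)=0$ for every Borel set $E$ with $\dim_{\rm H}E<\alpha$ or $\dim_{\rm P}E<\beta$.*

*Proof.* Since $k-r-l\ge\sqrt k\ge1$ and $l\ge 1$, the elements of a block satisfy

$$|2^{k-r}v+z|\ge2^{k-r-1}|v|\ge2^{\sqrt k}.\tag{4}$$

So $\hat\mu$ vanishes on every block with $k$ large.

Let $\lambda=\beta$ in the packing case and $\lambda=\alpha$ in the Hausdorff case, where we may assume $\alpha>0$. Fix $s>0$ and $0<\varepsilon<1$ with $s+(d+1)\varepsilon<\lambda$. Take $K=K^*$ in the packing case and $K=\{\lceil(1+\varepsilon)^j\rceil:j\ge1\}$ in the Hausdorff case. For $k\in K$, put

$$l=\lceil\varepsilon k\rceil,\qquad r=t_k-l,\qquad k^+=\lceil(1+\varepsilon)k\rceil,\qquad u=\mu*\Phi_{k^+}.$$

After finitely many $k$ are discarded, we have $rd\ge(s+\varepsilon)k$ and $\hat u=0$ on the symmetric set $B(k,r,l)$. We verify the hypothesis of Lemma 13.

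Let $A_j=\|\mu*\Phi_j\|_{L^1}$. Since $\Phi_j=F_j*\Phi_{j+1}$, this sequence is nondecreasing, and it is bounded by $\|\mu\|$. Let $H=F_l*\cdots*F_{k^+-1}$, so that $H*u=\mu*\Phi_l$. Choose a measurable $\zeta$ with $|\zeta|=1$ and $\zeta\,(H*u)=|H*u|$, and set $\chi=H*\zeta$. Then $|\chi|\le1$ and $\hat\chi(z)=0$ for $|z|\ge2^l$. Because $H$ is even, $\int\chi u=\int\zeta\,(H*u)=A_l$. Therefore

$$|u|-\operatorname{Re}(\chi u)\ge0,\qquad\int\big(|u|-\operatorname{Re}(\chi u)\big)=A_{k^+}-A_l.\tag{5}$$

Let $S$ be a union of at most $2^{sk}$ cubes of side $2^{-k}$. Let $S'$ be the closed $2^{-r}$-neighborhood of its image under the map $x\mapsto2^{k-r}x$ of $\mathbb T^d$. The Lebesgue measure of $S'$ is at most $3^d2^{sk-rd}\le3^d2^{-\varepsilon k}$. Put $f=F_r*\mathbb 1_{S'}$ and $\tau(x)=f(2^{k-r}x)$. Then $0\le\tau\le1$, and $\tau\ge c$ on $S$ by Eq. (1).

All frequencies of the polynomial $(\tau-\hat f(0))\chi$ lie in $B(k,r,l)$. Hence $\int\tau\chi u=\hat f(0)A_l$. Together with Eq. (5), this gives

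$$c\int_S|u|\le\int\tau|u|\le\operatorname{Re}\int\tau\chi u+A_{k^+}-A_l\le3^d2^{-\varepsilon k}\|\mu\|+A_{k^+}-A_l.$$

The intervals $[l,k^+]\subset[\varepsilon k,2k]$, $k\in K$, have bounded overlap, because $K$ grows at least geometrically. So the right-hand side is summable over $K$.

Lemma 13 now shows that $|\mu|(E)=0$ if $\dim_{\rm P}E<s$ in the packing case, and if $\dim_{\rm H}E<s/(1+2\varepsilon)$ in the Hausdorff case. Let $\varepsilon\downarrow0$ and then $s\uparrow\lambda$. □

**Theorem 8** (Sharpness). *Let $0\le\alpha\le\beta\le d$ with $\beta>0$. There is a kernel $\psi$, with spectrum $\Omega\ne\mathbb R^d$, that has the following properties.*

*(i) For any probability measures $P,Q$ with $\gamma(P,Q)=0$, we have $P(E)=Q(E)$ for every Borel set $E$ with $\dim_{\rm H}E<\alpha$ or $\dim_{\rm P}E<\beta$.*

*(ii) If $\dim_{\rm H}Q<\alpha$ or $\dim_{\rm P}Q<\beta$, then $\gamma(P,Q)>0$ for every probability measure $P\ne Q$.*

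*(iii) $D_{\rm H}(\psi,p)=g_-(\Omega)=\alpha$ and $D_{\rm P}(\psi,p)=g_+(\Omega)=\beta$ for all $p\ge0$.*

*One can choose $\psi$ to be a Schwartz function. Alternatively, one can choose $\Omega$ to be discrete, with $O(R^\beta\log R)$ points in $[-R,R]^d$.*

*Proof.* We first count the points of $\Gamma$. Let $R\ge1$. By Eq. (4), an element of $B(k,r,l)$ of norm at most $R$ has $0<|v|\le2^{r+1}\min(1,R2^{-k})$. The number of such elements is at most

$$C2^{d(r+l)}\min(1,R2^{-k})^d\le C2^{-d\sqrt k}\min(2^k,R)^{s_k}.$$

There are at most $k$ blocks for each $k$, and $\sum_kk2^{-d\sqrt k}<\infty$. Hence $N_\Gamma(R)\le CR^\beta$.

Now take $R=2^{k^2}$ with $k\in K^*$. Later members of $K^*$ are at least $k^6$, so by Eq. (4) their blocks contribute nothing. Thus $N_\Gamma(R)\le C(R^\alpha+2^{dk})=R^{\alpha+o(1)}$ along this sequence.

For a Schwartz kernel, let $\Lambda$ have density $\sum_{n\in\Gamma}2^{-|n|}\varphi(\omega-n)$, where $\varphi\ge0$ is smooth, even, and positive exactly on $(-1,1)^d$. Then $\Omega=\Gamma+[-1,1]^d$, which omits $0$ by Eq. (4). For a discrete spectrum, let $(a_j)_{j\ge1}$ be dense in $[0,1]^d$, and let $\Lambda$ put positive, summable, symmetric weights on

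$$\Omega=\bigcup_{j\ge1}\pm\big(a_j+\{n\in\Gamma:|n|\ge2^j\}\big).$$

This set has at most $2\log_2(R+1)\,N_\Gamma(R+1)$ points in $[-R,R]^d$. In both cases, $g_-(\Omega)\le\alpha$ and $g_+(\Omega)\le\beta$.

Suppose $\gamma(P,Q)=0$ and put $\mu=P-Q$. For a dense set of $a\in[0,1]^d$, the spectrum contains all but finitely many points of $a+\Gamma$. Proposition 7 therefore applies to the periodizations $\mu_a$ of Lemma 14, and that lemma gives (i).

For (ii), suppose $\gamma(P,Q)=0$ and apply (i) to the Borel subsets of a set of small dimension carrying $Q$. This set then has $P$-measure one, and $P=Q$. Finally, (ii) gives $D_{\rm H}(\psi,p)\ge\alpha$ and $D_{\rm P}(\psi,p)\ge\beta$, so (iii) follows from Theorem 5. □

**Example 9.** Let $m$ be an integer with $0\le m<\alpha=\beta\le d$. The discrete construction gives one kernel that separates every distribution carried by countably many $m$-dimensional smooth submanifolds from all other distributions. The submanifolds need not be known, and no tail condition is imposed. The kernel uses $O(R^\alpha\log R)$ frequencies of norm at most $R$, with an exponent that does not depend on $d$.

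## 5 A Limitation of Random Frequencies

Random Fourier features [13] and compressed sensing [15] suggest replacing the arithmetic blocks in Eq. (3) by random frequencies. Fix $0<\alpha\le d$. For each $k\ge1$, draw $m_k=\lceil2^{\alpha k}\rceil$ points from the uniform distribution $U_k$ on the shell $W_k=\{2^{k-1}<|\omega|\le2^k\}$, all independently. List them shell by shell as $\omega_1,\omega_2,\dots$, and put

$$\psi(x)=\sum_nc_n\cos(2\pi\omega_n\cdot x),\qquad c_n>0,\quad\sum_nc_n<\infty.\tag{6}$$

The spectrum is the discrete set $\Omega=\{\pm\omega_n\}$, and $N_\Omega(R)\le CR^\alpha$.

**Theorem 10** (Random spectra). *Almost surely, the kernel in Eq. (6) has $g_-(\Omega)=g_+(\Omega)=\alpha$ and*

$$D_{\rm H}(\psi,p)=\alpha\min(1,2p)\qquad\text{for all }p\ge0.$$

So this kernel attains the Hausdorff bound of Theorem 5 on $\mathfrak S_p$ exactly when $p\ge\frac12$. We prove the two inequalities separately. The first uses Maurey's sampling method [11] and the union bound from the margin analysis of Schapire *et al.* [17], with sample sizes adapted to the tails.

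**Proposition 11.** *Fix $0<p\le\frac12$. Almost surely, the following holds for every finite signed measure $\mu$ with $\int\log^p(2+|x|)\,d|\mu|<\infty$. If $\hat\mu=0$ on $\Omega$, then $|\mu|(E)=0$ for all Borel sets $E$ with $\dim_{\rm H}E<2p\alpha$.*

*Proof.* For $j\ge0$, let $V_j=\{x:2^j\le\log_2(2+|x|)<2^{j+1}\}$. After multiplying $\mu$ by a constant, we may assume by Markov's inequality that

$$|\mu|\Big(\bigcup_{i\ge j}V_i\Big)\le2^{-jp}\qquad(j\ge0).\tag{7}$$

*Step 1: a finite family of approximants.* Fix $k$ and $1\le J\le\lceil\alpha k\rceil$, and put $\delta_J=2^{-Jp}$. For $0\le j<J$, let $n_j=\lceil k^32^{2(J-j)p}\rceil$. Fix a $2^{-k}\delta_J$-net $Y_j$ of $V_j$ with $\log\#Y_j\le Ck2^j$. Let $\mathcal G_{k,J}$ be the set of functions

$$g(\omega)=\sum_{j<J}\frac{2^{-jp}}{n_j}\sum_{i=1}^{n_j}\zeta_{ji}\,e(-\omega\cdot y_{ji}),\qquad\zeta_{ji}\in\{0,\pm1\},\quad y_{ji}\in Y_j.\tag{8}$$

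This family depends neither on $\mu$ nor on the random frequencies. Since $2p\le1$,

$$\log\#\mathcal G_{k,J}\le C\sum_{j<J}k^42^{2(J-j)p}2^j\le Ck^52^J.\tag{9}$$

*Step 2: approximation of $\hat\mu$.* Fix the frequencies and a measure $\mu$ satisfying Eq. (7). Draw independent pairs $(\zeta_{ji},x_{ji})$ as follows. With probability $2^{jp}|\mu|(V_j)$, draw $x_{ji}$ from the normalized restriction of $|\mu|$ to $V_j$, and let $\zeta_{ji}=(d\mu/d|\mu|)(x_{ji})$. Otherwise let $\zeta_{ji}=0$, and let $x_{ji}$ be a fixed point of $V_j$.

Let $g_0$ be the sum in Eq. (8) with $x_{ji}$ in place of $y_{ji}$. Its expectation is the Fourier transform of $\mu$ restricted to $\bigcup_{j<J}V_j$, which is within $\delta_J$ of $\hat\mu$. The squared weights in the sum add up to

$$\sum_{j<J}2^{-2jp}/n_j\le J\delta_J^2/k^3\le C\delta_J^2/k^2.$$

By Hoeffding's inequality, $|g_0(\omega)-\mathbb Eg_0(\omega)|>\delta_J$ has probability at most $4\exp(-ck^2)$ for each $\omega$.

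Moving each $x_{ji}$ to a nearest point of $Y_j$ produces $g\in\mathcal G_{k,J}$ with $|g-g_0|\le2\pi d\,\delta_J\sum_{j\ge0}2^{-jp}$ on $W_k$. So there is $C_1=C_1(d,p)\ge1$ such that

$$\Pr\big(|g(\omega)-\hat\mu(\omega)|>C_1\delta_J\big)\le4\exp(-ck^2)\qquad(\omega\in W_k).$$

For large $k$ we have $8m_k\exp(-ck^2)<1$. A union bound and Markov's inequality then yield one $g\in\mathcal G_{k,J}$ such that $|g-\hat\mu|\le C_1\delta_J$ at all $m_k$ sampled frequencies in $W_k$, and also outside a set of $U_k$-measure at most $1/m_k$.

*Step 3: the random frequencies.* Suppose $g\in\mathcal G_{k,J}$ has $U_k(|g|>C_1\delta_J)>k^62^J/m_k$. The probability that all $m_k$ frequencies avoid this set is at most $\exp(-k^62^J)$. By Eq. (9), these probabilities are summable over $g$, $J$ and $k$. Almost surely, therefore, none of these events occurs for large $k$. This event does not depend on $\mu$, and we work on it from now on.

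If $\hat\mu=0$ on $\Omega$, the function $g$ from Step 2 has modulus at most $C_1\delta_J$ at the sampled frequencies in $W_k$. Hence, for all large $k$,

$$U_k(|\hat\mu|>2C_1\delta_J)\le2k^62^J/m_k\qquad(1\le J\le\lceil\alpha k\rceil).$$

Since $|\hat\mu|\le1$, splitting the integral at these levels gives

$$\int|\hat\mu|^2dU_k\le C2^{-2p\alpha k}+\frac{Ck^6}{m_k}\sum_{J\le\lceil\alpha k\rceil}2^{(1-2p)J}\le Ck^72^{-2p\alpha k}.$$

Summing over shells and using $2p\alpha\le d$, we obtain

$$\int_{|\omega|\le2^k}|\hat\mu(\omega)|^2\,d\omega\le Ck^82^{(d-2p\alpha)k}\qquad(k\ge1),\tag{10}$$

where $C$ may now depend on the frequencies.

*Step 4: dimension.* Fix $s>0$ and $0<\varepsilon<1$ with $s+d\varepsilon<2p\alpha$. With $\mu_a$ as in Lemma 14, put

$$u_{k,a}=\mu_a*\Phi_{\lceil(1+\varepsilon)k\rceil},\qquad b_k(a)=2^{(s-d)k/2}\|u_{k,a}\|_{L^2}.$$

By the Cauchy–Schwarz inequality, $\int_S|u_{k,a}|\le b_k(a)$ whenever $S$ is a union of at most $2^{sk}$ cubes of side $2^{-k}$. Parseval's identity and Eq. (10) give

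$$\int_{[0,1]^d}b_k(a)^2\,da\le Ck^82^{(s+d\varepsilon-2p\alpha)k}.$$

So $\sum_kb_k(a)<\infty$ for almost every $a$. Apply Lemma 13 with $K=\mathbb N$ and any $\kappa>1$, and then Lemma 14. This shows that $|\mu|(E)=0$ whenever $\dim_{\rm H}E<s$. The number $s<2p\alpha$ was arbitrary. □

For the other inequality, we use the fact that a distant point mass can produce almost any phases at $M$ random frequencies. The logarithm of the distance needed is $O(M\log M)$. We can therefore cancel a decaying Fourier transform, shell by shell, with small masses placed far away. This is a quantitative version, with positive measures, of the classical interpolation argument based on Kronecker's theorem [16, Chapter 5].

**Proposition 12.** *Almost surely, for all $p\ge0$ and $s$ with $2p\alpha<s<d$, there are $P\ne Q$ in $\mathfrak S_p$ with $\dim_{\rm H}P\le s$, $\dim_{\rm H}Q\le s$ and $\gamma(P,Q)=0$.*

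*Proof.* We work on the event of Lemma 15. Choose $p\alpha<t<t'<s/2$. Lemma 16 gives a probability measure $\sigma$ on a compact set of Hausdorff dimension $s$ with $|\hat\sigma(\omega)|\le C|\omega|^{-t'}$. Fix $0<\eta<1$ with $1+\eta2^t<2^{t-p\alpha}$.

*Step 1: one correction.* Let $k\ge1$, and let complex numbers $z_n$ with $|z_n|\le1$ be given for all $n$ with $|\omega_n|\le2^k$. We claim that there is an average $\tau$ of two translates of a dilate of $\sigma$ such that $\log(2+|x|)\le Ck2^{\alpha k}$ on $\operatorname{supp}(\tau)$ and

$$|\hat\tau(\omega_n)-z_n|\le\eta\ \text{ if }|\omega_n|\le2^k,\qquad|\hat\tau(\omega_n)|\le\eta\,(2^k/|\omega_n|)^t\ \text{ if }|\omega_n|>2^k.\tag{11}$$

Choose $0<b<1$ with $|\hat\sigma(\xi)-1|\le\eta/2$ for $|\xi|\le b$. Let $\sigma_k$ be the image of $\sigma$ under $x\mapsto b2^{-k}x$. Since $t'>t$, there is an integer $q\ge1$, independent of $k$, such that $|\hat\sigma_k(\omega)|\le\eta(2^k/|\omega|)^t$ for $|\omega|>2^{k+q}$.

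Put $z_n=0$ when $2^k<|\omega_n|\le2^{k+q}$. Each $z_n$ is the average of two numbers of modulus one. Applying Lemma 15 twice at scale $k+q$ gives $\rho=\frac12(\delta_x+\delta_{x'})$ with

$$|\hat\rho(\omega_n)-z_n|\le\eta2^{-qt-1}\qquad(|\omega_n|\le2^{k+q}).$$

Then $\tau=\sigma_k*\rho$ satisfies Eq. (11) in each of the three ranges of $|\omega_n|$. The bound on its support also follows from Lemma 15.

*Step 2: iteration.* We construct positive measures $\mu_k$ such that, for all $n$,

$$|\hat\mu_k(\omega_n)|\le L_k\max(2^k,|\omega_n|)^{-t},\qquad L_k=L_0(1+\eta2^t)^k.\tag{12}$$

This holds for $\mu_0=\sigma$ if $L_0$ is large. Given $\mu_{k-1}$, put $w_k=L_{k-1}2^{-(k-1)t}$. Take $\tau_k$ from Step 1 with $z_n=-\hat\mu_{k-1}(\omega_n)/w_k$, and set $\mu_k=\mu_{k-1}+w_k\tau_k$. If $|\omega_n|\le2^k$, then $|\hat\mu_k(\omega_n)|\le\eta w_k\le L_k2^{-kt}$. Otherwise,

$$|\hat\mu_k(\omega_n)|\le(L_{k-1}+\eta w_k2^{kt})|\omega_n|^{-t}=L_k|\omega_n|^{-t}.$$

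This proves Eq. (12).

By the choice of $\eta$, we have $\sum_kw_k(k2^{\alpha k})^p<\infty$ and $L_k2^{-kt}\to0$. So $\mu=\sigma+\sum_kw_k\tau_k$ is a finite positive measure with a finite logarithmic moment of order $p$, and $\hat\mu=0$ on $\Omega$. It is carried by countably many sets of Hausdorff dimension $s$.

Let $P=\mu/\|\mu\|$, and let $Q$ be its translate by a nonzero vector. No probability measure on $\mathbb R^d$ is invariant under such a translation, so $P\ne Q$. Both Fourier transforms vanish on $\Omega$. □

*Proof of Theorem 10.* Apply Proposition 11 to $\mu=P-Q$ for all rational $p\in(0,\frac12]$, and use monotonicity in $p$. This gives $D_{\rm H}(\psi,p)\ge\alpha\min(1,2p)$ for all $p\ge0$. Proposition 12 gives the reverse inequality for $p<\frac12$. For $p\ge\frac12$, Theorem 5 gives $\alpha\le D_{\rm H}(\psi,p)\le g_-(\Omega)\le g_+(\Omega)\le\alpha$. □

Theorems 5, 8 and 10 answer the three questions of §3, in that order. Table 1 summarizes the results for Hausdorff dimension.

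| Spectrum with $g_-(\Omega)=\alpha>0$ | Tail class $\mathfrak S_p$ | $D_{\rm H}(\psi,p)$ | Reference |
|---|---|---|---|
| Arbitrary | $p\ge0$ | at most $\alpha$ | Theorem 5 |
| Built from the blocks in Eq. (3) | $p\ge0$ | $\alpha$ | Theorem 8 |
| Random, as in Eq. (6) | $p\ge\frac12$ | $\alpha$ a.s. | Theorem 10 |
| Random, as in Eq. (6) | $0\le p<\frac12$ | $2p\alpha$ a.s. | Theorem 10 |

Table 1: Critical Hausdorff dimensions of convolution kernels on $\mathbb R^d$.

## 6 Concluding Remarks

We have made the trade-off between kernels and classes of measures raised in [19] quantitative for classes defined by dimension. For $0<\alpha\le d$, the least growth exponent of a spectrum that distinguishes all probability measures of Hausdorff dimension below $\alpha$ is exactly $\alpha$. An arithmetic spectrum attains it with no tail assumption. The random spectrum of §5 attains it on $\mathfrak S_p$ only when $p\ge\frac12$.

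These results concern the population MMD and give no rates for testing. They determine exponents, and leave open the logarithmic factors needed for finer Hausdorff gauges. The measures in Theorem 5 need not lie on smooth manifolds, so we do not know whether the exponent in Example 9 can be lowered for that smaller class.

## Appendix A Lemmas Used in the Proofs

The first lemma is a mass distribution principle for complex measures. For a related Frostman-type lemma for signed measures, see [21].

**Lemma 13.** *Let $\mu$ be a complex measure on $\mathbb T^d$, let $s>0$ and $0<\varepsilon<1$, and let $K=\{k_1<k_2<\cdots\}\subset\mathbb N$. Put $u_k=\mu*\Phi_{\lceil(1+\varepsilon)k\rceil}$. Suppose there are numbers $b_k$ with $\sum_{k\in K}b_k<\infty$ such that $\int_S|u_k|\le b_k$ whenever $k\in K$ and $S$ is a union of at most $2^{sk}$ cubes of side $2^{-k}$. Then $|\mu|(E)=0$ for every Borel set with $\dim_{\rm P}E<s$. If $k_{j+1}\le\kappa k_j$ for all large $j$, the same holds when $\dim_{\rm H}E<s/\kappa$.*

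*Proof.* We may assume $\|\mu\|\le1$. Translate all the dyadic partitions of $\mathbb T^d$ by one uniformly random vector, and let $\mathcal D_k$ be the resulting partition into cubes of side $2^{-k}$. Put

$$\Delta_k=\sum_{I\in\mathcal D_k}\Big|\mu(I)-\int_Iu_k\Big|.$$

The points $x$ and $x+y$ lie in different cubes with probability at most $d2^k\|y\|$. So Eq. (1) gives

$$\mathbb E\Delta_k\le2d\,2^k\int\|y\|\Phi_{\lceil(1+\varepsilon)k\rceil}(y)\,dy\le Ck2^{-\varepsilon k}.$$

Fix a translation for which $\sum_k\Delta_k<\infty$.

For $k\in K$, let $S_k$ be the union of the cubes $I\in\mathcal D_k$ with $|\mu|(I)>2^{-sk}$ and $|\mu(I)|\ge\frac12|\mu|(I)$. There are at most $2^{sk}$ such cubes, so $|\mu|(S_k)\le2(b_k+\Delta_k)$. Hence $|\mu|$-almost every $x$ lies in only finitely many $S_k$.

Let $I_k(x)$ be the cube of $\mathcal D_k$ containing $x$. By martingale convergence, $\mu(I_k(x))/|\mu|(I_k(x))$ tends $|\mu|$-almost everywhere to $d\mu/d|\mu|$, which has modulus one. It follows that $|\mu|$ is carried by the union of the increasing sets

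$$G_J=\{x:|\mu|(I_{k_j}(x))\le2^{-sk_j}\text{ for all }j\ge J\}.$$

For $j\ge J$, a set of diameter at most $2^{-k_j}$ meets $G_J$ in outer $|\mu|$-measure at most $3^d2^{-sk_j}$. Therefore every set of upper box dimension less than $s$ meets $G_J$ in a null set. This proves the first assertion.

Under the gap condition, for large $j$, a set of diameter $\rho\in(2^{-k_{j+1}},2^{-k_j}]$ meets $G_J$ in outer measure at most $3^d\rho^{s/\kappa}$. The second assertion follows from the definition of Hausdorff measure. □

The next lemma is the periodization argument of Olevskii and Ulanovskii [10, §3], stated for measures. The union of dense shifts in Theorem 8 also follows their construction.

**Lemma 14.** *Let $\mu$ be a finite signed measure on $\mathbb R^d$, and let $\pi:\mathbb R^d\to\mathbb T^d$ be the quotient map. Let $\mu_a$ be the image of $e(-a\cdot x)\mu$ under $\pi$, so that $\hat\mu_a(n)=\hat\mu(a+n)$. For a Borel set $E\subset\mathbb R^d$, the set $\pi(E)$ is Borel and has the same Hausdorff and packing dimensions as $E$. If $|\mu_a|(\pi(E))=0$ for a dense set of $a\in[0,1]^d$, then $|\mu|(E)=0$.*

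*Proof.* The assertions about $\pi(E)$ hold because $\mathbb R^d$ is a countable union of closed cubes on which $\pi$ is an isometry. Let $\nu$ be the restriction of $\mu$ to $E+\mathbb Z^d$. Then $\nu_a$ is the restriction of $\mu_a$ to $\pi(E)$, so $\nu_a=0$ for a dense set of $a$. The continuous function $\hat\nu$ thus vanishes on a dense subset of $\mathbb R^d$, and $\nu=0$. □

The following is a quantitative Kronecker theorem, obtained by the classical averaging argument.

**Lemma 15.** *Almost surely, the frequencies of §5 have the following property. For every $\eta>0$ there is $C$ such that, for all $k\ge1$ and all complex $z_n$ of modulus one, some $x\in\mathbb R^d$ satisfies $\log(2+|x|)\le Ck2^{\alpha k}$ and $|e(-\omega_n\cdot x)-z_n|\le\eta$ whenever $|\omega_n|\le2^k$.*

*Proof.* Let $M=m_1+\dots+m_k$, so that $k\le M\le C2^{\alpha k}$. Put $H=M^2$ and $L=(2H+1)^M$. Let $\xi\in\mathbb R^M$ list the first coordinates of $\omega_1,\dots,\omega_M$. Its entries are independent, with densities bounded by one. For each nonzero $h\in\{-H,\dots,H\}^M$, we therefore have $\Pr(|h\cdot\xi|<L^{-2})\le2L^{-2}$. The union of these events has probability at most $2/L$, which is summable in $k$. So almost surely, for all large $k$, every such $h$ satisfies $|h\cdot\xi|\ge L^{-2}$.

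Write $z_n=e(-\theta_n)$, and consider $f(v)=\prod_{n\le M}\cos^{2H}(\pi v_n)$ on $\mathbb T^M$. Its Fourier coefficients are nonnegative, sum to one, and are supported on $\{-H,\dots,H\}^M$. The largest is $\hat f(0)$, so $\hat f(0)\ge1/L$. Integrating term by term gives

$$\frac1{L^3}\int_0^{L^3}f(y\xi-\theta)\,dy\ge\frac1L-\frac{L^2}{\pi L^3}\ge\frac1{2L}.$$

Choose $y\in[0,L^3]$ with $f(y\xi-\theta)\ge1/(2L)$. Since $\cos^{2H}(\pi v)\le\exp(-\pi^2H\|v\|^2)$ for $v\in\mathbb T$, every $n\le M$ satisfies

$$\|y\xi_n-\theta_n\|^2\le\frac{\log(2L)}{\pi^2H}.$$

The right-hand side tends to zero as $k\to\infty$, and $\log L\le Ck2^{\alpha k}$. Thus $x=(y,0,\dots,0)$ works for all large $k$. The finitely many remaining $k$ follow from one large value of $k$, after increasing $C$. □

The last lemma is the existence of Salem sets, which we quote from [8, Chapters 17 and 18].

**Lemma 16** ([8]). *For every $0<s<d$ there is a compact set in $\mathbb R^d$ of Hausdorff dimension $s$ that carries, for each $0<t<s/2$, a probability measure $\sigma$ with $|\hat\sigma(\omega)|\le C|\omega|^{-t}$ for all $\omega\ne0$.*
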